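\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,vlined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IMA}{\textsc{IMA}}
\newcommand{\CIMA}{\textsc{CostIMA}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The approximation threshold of link recommendation\\ from seeds and their followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A link recommender can help a group of users, the seeds, spread their content by adding links to a social network within a budget. For the Independent Cascade model, D'Angelo, Severini and Velaj gave a $(1-1/\eu-\epsilon)$-approximation when every new link starts at a seed.

We allow new links to start also at followers of the seeds, which makes the objective non-submodular, and we determine the best possible factor. Suppose that every candidate link has propagation probability at most $p$, and that its tail is a seed or is activated directly by the seeds with probability at least $q$. For arbitrary costs we obtain the factor $(1-\eu^{-pq})/p-\epsilon$. We prove that $(1-\eu^{-pq})/p+\epsilon$ is $NP$-hard, even with one seed and unit costs. The original problem has $q=1$, and there our factor exceeds $1-1/\eu$ for every $p<1$.
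\end{abstract}

\section{Introduction}

A social network that suggests contacts to its users also affects how far their posts travel. D'Angelo, Severini and Velaj~\cite{DSV} turned this observation into the \emph{Cost Influence Maximization with Augmentation} problem (\CIMA). A set of seeds starts a diffusion in the Independent Cascade Model (ICM), and we buy links, within a budget, to maximize the expected number of nodes reached. The unit-cost version is called \IMA. Their main theorem is a $(1-1/\eu-\epsilon)$-approximation for \CIMA.

This theorem has two limitations. First, its factor is the same whether a new link passes on every post or one post in ten. Second, all new links must leave a seed. Yet a follower who often reposts the seeds' content is also a good user to connect to a new audience. Once such links are allowed, one link can make another more valuable by activating its tail, and the submodularity on which the theorem rests is lost.

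We address both limitations with a single algorithm, and we show that its factor is optimal.

\subsection{Related works}

Besides the algorithm, \cite{DSV} proves that \IMA{} is hard to approximate beyond $1-1/(2\eu)$. Chen, Song and Tang~\cite{CST} observed that links of probability $1$ give hardness $1-1/\eu$, and they designed a faster $(1-1/\eu-\epsilon)$-approximation. Cor\`o, D'Angelo and Velaj~\cite{CDV} studied the Linear Threshold model.

Less is known when the tail of a link may be inactive. Castiglioni et al.~\cite{CFGL} showed that adding arbitrary candidate edges is harder to approximate than choosing seeds. Chen and Tang~\cite{CT} introduced \IMA{} with \emph{uncertain seeds}, each of which starts active only with some probability. They handle its non-submodular objective by the sandwich method, approximately maximizing submodular upper and lower bounds. The guarantee of this method depends on how accurate the bounds are on the given instance.

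The two boundary values of our factor are known in other settings. The value $(1-\eu^{-p})/p$ appears in the work of Badanidiyuru et al.~\cite{BPRSS} on matroid rank sums with small probabilities. They use the substitution $x\mapsto 1-\eu^{-x}$ of Dughmi, Roughgarden and Yan~\cite{DRY}. Barman, Fawzi and Ferm\'e~\cite{BFF}, extending Dudycz et al.~\cite{DMMS}, proved that this value is the threshold for cardinality-constrained coverage in which each set succeeds with probability $p$. For links that leave seeds, our result is an adaptation of these ideas to \CIMA. The value $1-\eu^{-q}$ is the guarantee of Das and Kempe~\cite{DK} for functions of submodularity ratio $q$. The former methods need a submodular objective, and the latter bound does not improve when $p$ is small.

\subsection{Our results}

The \emph{exposure} of a node is the probability that the seeds activate it directly; seeds have exposure $1$. In a \emph{$(p,q)$-instance}, every candidate link has probability at most $p$ and a tail of exposure at least $q$. There is no other restriction on the network. We show that the approximation threshold of these instances is
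\[
\theta(p,q)=\frac{1-\eu^{-pq}}{p},\qquad p,q\in(0,1].
\]

We start with unit costs. We prove that $\theta(p,q)+\epsilon$ is $NP$-hard (Section~\ref{sec:hard}). We then show that the greedy algorithm of~\cite{DSV} achieves $1-\eu^{-q}-\epsilon$, which is optimal for $p=1$ (Section~\ref{sec:greedy}).

Our main result, Theorem~\ref{th:main}, is a randomized $(\theta(p,q)-\epsilon)$-approximation for arbitrary costs (Section~\ref{sec:cost}). For the problem of~\cite{DSV}, the factor rises from $0.632$ to $0.786$ when $p=1/2$, and to $0.951$ when $p=1/10$. For $p=1/10$ and $q=3/4$ it is $0.722$, although the objective is not submodular. The theorem also gives the optimal worst-case factor for uncertain seeds.

The main new tool is Lemma~\ref{lem:cut}. It bounds the probability that \emph{some} cut separates a node from the seeds in terms of a \emph{single} cut, and so yields a concave relaxation that can be rounded independently without loss. Treating every tail as a seed and paying a factor $q$ afterwards would give only $q\,\theta(p,1)$. At $p=q=1/2$, both this and the greedy bound equal $0.393$, whereas $\theta=0.442$.

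At $p=q=1$ the factor remains $1-1/\eu$, as it must. Our main algorithm is polynomial for each fixed $\epsilon$, but for small budgets its exponent depends on $\epsilon$, unlike that of~\cite{DSV}.

\section{Preliminaries}

An instance consists of a directed graph $G=(V,E)$ with $n$ nodes, a nonempty seed set $A\subseteq V$, a set $C\subseteq (V\times V)\setminus E$ of $N$ \emph{candidate links}, and a budget $k>0$. Each $e\in E\cup C$ has a probability $p_e\in[0,1]$, and each $e\in C$ has a cost $c_e\in[0,1]$. All numbers are rational. A set $S\subseteq C$ is \emph{feasible} if $c(S)=\sum_{e\in S}c_e\le k$. We discard candidates that cost more than $k$.

We use the live-edge description of ICM~\cite{KKT}. Each $e\in E\cup S$ is \emph{live} independently with probability $p_e$, and a node is \emph{active} if a live path leads to it from $A$. Paths may have length zero. Let $\sigma(S)$ be the expected number of active nodes, and let $\Delta(S)=\sigma(S)-\sigma(\emptyset)$ be the \emph{gain}. \CIMA{} asks for a feasible set maximizing $\sigma$, and $S^*$ denotes an optimal one. In \IMA{} all costs are $1$. The problems of~\cite{DSV} are the case $C=(A\times V)\setminus E$.

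The function $\sigma$ is monotone and $1\le\sigma\le n$. By Hoeffding's inequality, $O(n^2\eta^{-2}\log(2/\delta))$ simulations estimate $\sigma(S)$ within an additive $\eta$ with probability $1-\delta$.

The exposure of $u$ is $q_u=1$ if $u\in A$, and otherwise
\[
q_u=1-\prod_{a\in A:\,(a,u)\in E}(1-p_{(a,u)}).
\]
For a candidate $e=(u,v)$ we write $q_e=q_u$. Throughout we consider a $(p,q)$-instance, so $p_e\le p$ and $q_e\ge q$ for all $e\in C$. We write $\theta=\theta(p,q)$ and note that $\theta\le q$.

We split the randomness into three independent parts:
\begin{itemize}
\item $Z$, the seeds together with the heads of the live edges of $E$ that leave a seed;
\item $X$, the live edges of $E$ that do not leave a seed;
\item $Y$, the live links of $S$.
\end{itemize}
The events $u\in Z$ are independent and have probabilities $q_u$. By considering the last seed on a live path, we see that a node is active if and only if it is reachable from $Z$ in $X\cup Y$.

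An edge $(u,v)$ \emph{enters} a set $R\subseteq V$ if $u\notin R$ and $v\in R$. We denote by $\partial R$ the set of candidates that enter $R$.

To see that $\sigma$ need not be submodular, take seeds $a,a'$, an edge $(a,u)$ of probability $q<1$, and candidates $(a',u)$ and $(u,v)$ of probability $p$. Adding $(a',u)$ raises the marginal value of $(u,v)$ from $pq$ to $p(q+(1-q)p)$. The following weaker property does hold.

\begin{lemma}\label{lem:subadd}
Let $S,T_1,\dots,T_r\subseteq C$ be pairwise disjoint, and let $T=\bigcup_iT_i$. Then
\[
q\,\bigl(\sigma(S\cup T)-\sigma(S)\bigr)\le\sum_{i=1}^r\bigl(\sigma(S\cup T_i)-\sigma(S)\bigr).
\]
\end{lemma}
\begin{proof}
Fix a node $w$, the set $X$, and the states of all links in $S\cup T$. We compare the contributions of $w$ to the two sides, in expectation over $Z$. Its contribution to each difference is nonnegative.

Let $R$ be the set of nodes that reach $w$ through $X$ and the live links of $S$. Then $w$ is inactive under $S$ exactly when $Z\cap R=\emptyset$. If no live link of $T$ enters $R$, then $w$ contributes $0$ to the left side. Otherwise, let $(u,v)\in T_i$ be such a link. The contribution to the left side is at most $q\,\Prob[Z\cap R=\emptyset]$. The contribution to the $i$-th term on the right is at least
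\[
\Prob[Z\cap R=\emptyset,\ u\in Z]=q_u\,\Prob[Z\cap R=\emptyset],
\]
where the equality holds because $u\notin R$. Since $q_u\ge q$, the lemma follows.
\end{proof}

\section{The \IMA{} problem}

This section contains the hardness result and the analysis of the greedy algorithm, both for unit costs.

\subsection{Hardness of approximation}\label{sec:hard}

\begin{theorem}\label{th:hard}
Fix rational $p,q\in(0,1]$ and $\epsilon>0$. It is $NP$-hard to approximate \IMA{} on $(p,q)$-instances within $\theta(p,q)+\epsilon$, even if $|A|=1$. For $q=1$, this holds with all candidates leaving the seed.
\end{theorem}

We reduce from $h$-ary Label Cover. An instance is an $h$-uniform hypergraph $(U,F)$ in which every vertex has the same degree $d$, a label set $\Sigma$, and a map $\pi_{f,u}:\Sigma\to[\kappa]$ for each $f\in F$ and $u\in f$. We call $\pi_{f,u}(\ell)$ a \emph{colour}. A labelling $\lambda:U\to\Sigma$ \emph{strongly satisfies} $f$ if the $h$ colours $\pi_{f,u}(\lambda(u))$ are all equal. It \emph{weakly satisfies} $f$ if at least two of them are equal.

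\begin{theorem}[{\cite[Proposition 3.2]{BFF}}]\label{th:lc}
For every integer $h\ge2$ and every $\xi>0$, there is a constant $\kappa$ for which it is $NP$-hard to distinguish the following cases.

\textsc{Yes}: some labelling strongly satisfies every hyperedge.

\textsc{No}: no labelling weakly satisfies more than a fraction $\xi$ of the hyperedges.
\end{theorem}

The target nodes below form the partition system of Feige~\cite{F}, used as in~\cite{BFF}. The new ingredient is a set of relay nodes, through which links with consistent labels activate one another's tails.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Since $\theta p=1-\eu^{-pq}$, we can choose a rational $\eta\in(0,1)$ with
\begin{equation}\label{eq:gap}
(\theta+\epsilon)\,p\,(1-\eta)^2>1-\eu^{-pq}+5\eta .
\end{equation}
Choose integers $K\ge1$ and $h\ge2$ such that
\[
\eu^{-K}\le\eta,\qquad (1-pq)^{h-1}\le\eta,\qquad (1-pq/h)^h\ge \eu^{-pq}-\eta .
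\]
Let $\gamma=\eta^2/(Kh^2)$ and $\xi=\gamma^3/(8h^2)$. Take an instance from Theorem~\ref{th:lc}, and let $\beta=\min\{1,K/d\}$.

\emph{Construction.} There is one seed $a$, and the budget is $k=|U|$.
\begin{itemize}
\item For each $u\in U$ and $\ell\in\Sigma$, create nodes $t_{u\ell}$ and $s_{u\ell}$, an edge $(a,t_{u\ell})$ of probability $q$, and a candidate $e_{u\ell}=(t_{u\ell},s_{u\ell})$ of probability $p$.
\item For each $f=(u_1,\dots,u_h)\in F$ and $z\in[h]^\kappa$, create $J$ copies of a \emph{target} $(f,z)$. Each copy has an edge of probability $1$ from $s_{u_i\ell}$ whenever $z_j=i$ for $j=\pi_{f,u_i}(\ell)$.
\item For each $f\in F$, $u\in f$ and $j\in[\kappa]$, create a \emph{relay} $g_{fuj}$. It has an edge of probability $1$ from every $s_{u'\ell'}$ with $u'\in f\setminus\{u\}$ and $\pi_{f,u'}(\ell')=j$. It has an edge of probability $\beta$ to every $t_{u\ell}$ with $\pi_{f,u}(\ell)=j$.
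\end{itemize}
Let $n_T$ be the number of targets, and take the least $J$ for which there are at most $\eta n_T$ other nodes. This is a $(p,q)$-instance of polynomial size. If $\tau(S)$ is the probability that a uniformly random target is active, then
\begin{equation}\label{eq:tau}
\tau(S)\,n_T\le\sigma(S)\le(\tau(S)+\eta)\,n_T .
\end{equation}

\emph{Completeness.} Let $\lambda$ strongly satisfy every hyperedge, let $j(f)$ be the common colour in $f$, and let $S=\{e_{u\lambda(u)}:u\in U\}$. A target $(f,z)$ has an edge from $s_{u\lambda(u)}$, where $u$ is the vertex of $f$ in position $z_{j(f)}$.

Each of the $d$ relays $g_{f'uj(f')}$ with $f'\ni u$ has an edge to $t_{u\lambda(u)}$. With probability $1-(1-\beta)^d\ge1-\eta$, one of these edges is live. Condition on their states, and take the first $f'$ whose edge is live. With probability $1-(1-pq)^{h-1}\ge 1-\eta$, some $u'\in f'\setminus\{u\}$ has both $(a,t_{u'\lambda(u')})$ and $e_{u'\lambda(u')}$ live. This activates the relay, and hence $t_{u\lambda(u)}$. Finally, $e_{u\lambda(u)}$ is live with probability $p$. The three steps use disjoint sets of edges, so
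\begin{equation}\label{eq:yes}
\tau(S)\ge p(1-\eta)^2 .
\end{equation}

\emph{Soundness.} Let $S$ be any feasible set. Put $\Lambda(u)=\{\ell:e_{u\ell}\in S\}$ and $m_f=\sum_{u\in f}|\Lambda(u)|$. By regularity, the average of $m_f$ over $F$ is at most $h$. Call $f$ \emph{agreeing} if $\pi_{f,u}(\Lambda(u))$ and $\pi_{f,u'}(\Lambda(u'))$ intersect for two distinct $u,u'\in f$. We claim that if at most a fraction $\gamma$ of the hyperedges is agreeing, then
\begin{equation}\label{eq:no}
\tau(S)\le1-\eu^{-pq}+4\eta .
\end{equation}

Call a link of $S$ \emph{direct} if both the link and the edge from $a$ to its tail are live. Call it \emph{assisted} if its tail has a live edge from a relay of an agreeing hyperedge. If $s_{u\ell}$ is active, then $e_{u\ell}$ is in $S$ and is direct or assisted. Indeed, if it is not direct, then $t_{u\ell}$ has a live edge from an active relay $g_{f'uj}$. That relay has an active in-neighbour $s_{u'\ell'}$, so $\ell'\in\Lambda(u')$ and $f'$ is agreeing.

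Hence a random target $(f,z)$ is active only if one of the following events occurs.
\begin{enumerate}
\item The hyperedge $f$ is agreeing, or $m_f>h/\eta$. By Markov's inequality, this has probability at most $\gamma+\eta\le2\eta$.

\item We have $m_f\le h/\eta$, and some $e_{u\ell}\in S$ with $u\in f$ is assisted. Let $b_u$ be the number of agreeing hyperedges that contain $u$. Then $e_{u\ell}$ is assisted with probability at most $\beta b_u$, and the average of $b_u$ over $U$ is at most $\gamma d$. By regularity, the event has probability at most
\[
\frac h\eta\,\beta\;\E_f\Bigl[\sum_{u\in f}b_u\Bigr]\le\frac{h^2\beta\gamma d}{\eta}\le\eta .
\]

\item The hyperedge $f$ is not agreeing, and the target has an edge from the head of a direct link. Fix such an $f$, and let $n_j$ of its $m_f$ chosen links have colour $j$. These $n_j$ links belong to a single vertex $u_i$, and their heads point to the target exactly when $z_j=i$. Links are direct independently with probability $pq$, and the coordinates of $z$ are independent and uniform. So the event fails with probability
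\[
\prod_{j}\Bigl(1-\frac1h+\frac{(1-pq)^{n_j}}h\Bigr)\ge\prod_j\Bigl(1-\frac{pq}h\Bigr)^{n_j}=\Bigl(1-\frac{pq}h\Bigr)^{m_f},
\]
by convexity of $t\mapsto t^{n_j}$. Averaging over $f$ with Jensen's inequality, the event has probability at most $1-(1-pq/h)^h\le1-\eu^{-pq}+\eta$.
\end{enumerate}
The three bounds add up to~\eqref{eq:no}.

\emph{Deciding the instance.} Let $S$ be a $(\theta+\epsilon)$-approximate solution. In the \textsc{Yes} case, \eqref{eq:gap}--\eqref{eq:yes} give $\tau(S)>1-\eu^{-pq}+4\eta$. Thus more than a fraction $\gamma$ of the hyperedges is agreeing.

Conversely, suppose that more than a fraction $\gamma$ is agreeing. By Markov's inequality, more than a fraction $\gamma/2$ is agreeing and has $m_f\le2h/\gamma$. Give each $u$ an independent uniform label from $\Lambda(u)$, or any label if $\Lambda(u)$ is empty. Each of these hyperedges is weakly satisfied with probability at least $(\gamma/2h)^2$. Some labelling therefore weakly satisfies more than a fraction $\xi$, which excludes the \textsc{No} case. So counting the agreeing hyperedges decides the instance.

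For $q=1$ we may delete the relays and identify every $t_{u\ell}$ with $a$. Every live link is then direct, and \eqref{eq:yes} and~\eqref{eq:no} still hold. The remaining pairs $(a,v)$ can be added as candidates of probability $0$, which gives an instance exactly as in~\cite{DSV}.
\end{proof}

The same reduction rules out randomized algorithms unless $NP\subseteq BPP$.

\subsection{Greedy approximation algorithm}\label{sec:greedy}

We may assume that $k$ is an integer with $1\le k\le N$. The greedy algorithm starts from $S_0=\emptyset$ and performs $k$ steps. Step $i$ estimates $\sigma(S_{i-1}\cup\{e\})$ within an additive $\epsilon/(2k)$ for each $e\in C\setminus S_{i-1}$, and adds the link with the largest estimate.

\begin{theorem}
On $(p,q)$-instances of \IMA, the greedy algorithm gives a $(1-\eu^{-q}-\epsilon)$-approximation with probability $1-\delta$. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.
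\end{theorem}
\begin{proof}
We follow the argument of~\cite{DK}. Polynomially many simulations make all estimates accurate with probability $1-\delta$. Let $D_i=\sigma(S^*)-\sigma(S_i)$. Apply Lemma~\ref{lem:subadd} to $S_i$ and the singletons of $S^*\setminus S_i$. Together with monotonicity, it shows that some link has marginal value at least $qD_i/k$. Hence $D_{i+1}\le(1-q/k)D_i+\epsilon/k$, and
$D_k\le \eu^{-q}D_0+\epsilon\le(\eu^{-q}+\epsilon)\sigma(S^*)$.
\end{proof}

\section{Approximation algorithm for the \CIMA{} problem}\label{sec:cost}

We now reach $\theta(p,q)$ for all $p$ and $q$ and for arbitrary costs. We first prove an inequality on cuts and derive a concave relaxation from it. We then combine random rounding with enumeration to respect the budget.

Given $X$, a \emph{$(W,Z)$-cut} is a set $R$ such that $W\subseteq R\subseteq V\setminus Z$ and no edge of $X$ enters $R$. The set $W$ is unreachable from $Z$ in $X\cup Y$ exactly when some cut has $\partial R\cap Y=\emptyset$. There can be exponentially many cuts. The next lemma shows that only the weakest one matters, once each link is discounted by the exposure of its tail.

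\begin{lemma}\label{lem:cut}
Fix $X$. Let $Y$ contain each $e\in C$ with probability $y_e$, independently of the other links and of $Z$. For $W\subseteq V$, let $P_C(W)$ be the probability that $X\cup Y$ has no path from $Z$ to $W$. Define
\[
\Phi_C(W,Z)=\max_{R\text{ a }(W,Z)\text{-cut}}\ \prod_{e\in C\text{ entering }R}(1-q_ey_e),
\]
where an empty maximum is $0$. Then $P_C(W)\le\E_Z[\Phi_C(W,Z)]$.
\end{lemma}
\begin{proof}
We use induction on $|C|$, for all $W$ simultaneously. Adding to $W$ all nodes that reach it in $X$ changes neither side. So we assume that no edge of $X$ enters $W$.

Suppose that no link enters $W$, as happens when $C=\emptyset$. Then $P_C(W)=\Prob[Z\cap W=\emptyset]$. On this event $W$ is itself a cut and $\Phi_C(W,Z)=1$, so the claim holds.

Otherwise, let $e=(u,v)$ enter $W$. Put $C'=C\setminus\{e\}$, $y=y_e$ and $\rho=q_u$. If $e\in Y$, then reaching $W$ is equivalent to reaching $W\cup\{u\}$ without $e$. By the induction hypothesis,
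\begin{align}
P_C(W)&=y\,P_{C'}(W\cup\{u\})+(1-y)\,P_{C'}(W)\notag\\
&\le\E_Z\bigl[y\,\Phi_{C'}(W\cup\{u\},Z)+(1-y)\,\Phi_{C'}(W,Z)\bigr].\label{eq:ind}
\end{align}

Condition on $Z'=Z\setminus\{u\}$. Give each $(W,Z')$-cut $R$ the value $\prod(1-q_{e'}y_{e'})$, where the product is over the links $e'\in C'$ that enter $R$. Let $\alpha$ be the largest value of a cut with $u\notin R$, and $\beta$ the largest value of a cut with $u\in R$. Empty maxima are again $0$.

With probability $\rho$ we have $u\in Z$, and only the cuts of the first kind are $(W,Z)$-cuts. Otherwise both kinds are. Since $v\in W$, the link $e$ enters every cut of the first kind and no cut of the second kind. Writing $\alpha'=(1-\rho y)\alpha$, we obtain
\begin{align*}
\E[\Phi_{C'}(W\cup\{u\},Z)\mid Z']&=(1-\rho)\beta,\\
\E[\Phi_{C'}(W,Z)\mid Z']&=\rho\alpha+(1-\rho)\max\{\alpha,\beta\},\\
\E[\Phi_{C}(W,Z)\mid Z']&=\rho\alpha'+(1-\rho)\max\{\alpha',\beta\}.
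\end{align*}
By~\eqref{eq:ind}, it remains to show that
\[
y(1-\rho)\beta+(1-y)\bigl(\rho\alpha+(1-\rho)\max\{\alpha,\beta\}\bigr)\le\rho\alpha'+(1-\rho)\max\{\alpha',\beta\}.
\]
If $\beta\ge\alpha$, the left side equals $\rho(1-y)\alpha+(1-\rho)\beta$, which is at most $\rho\alpha'+(1-\rho)\beta$. If $\beta<\alpha$, the left side is at most $y(1-\rho)\alpha+(1-y)\alpha=\alpha'$. Both bounds are at most the right side.
\end{proof}

We can now define the relaxation. For a node $w$, an outcome $(X,Z)$ and a vector $x\in[0,1]^C$, let
\[
L_w(x)=\min_{R\text{ a }(\{w\},Z)\text{-cut}}\ \sum_{e\in\partial R}p_eq_ex_e .
\]
A cut exists exactly when $w$ is inactive before any link is added. If there is no cut, we set $L_w(x)=0$. Define
\[
H(x)=\sum_{w\in V}\E_{X,Z}\bigl[1-\eu^{-L_w(x)}\bigr].
\]
Each $L_w$ is a minimum of linear functions, and $1-\eu^{-t}$ is concave and increasing. Hence $H$ is concave, and $H(0)=0$. Let $S_x$ be the random set that contains each $e\in C$ independently with probability $x_e$.

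\begin{lemma}\label{lem:relax}
For all $S\subseteq C$ and $x\in[0,1]^C$,
\[
H(\mathbf 1_S)\ge\theta\,\Delta(S)\qquad\text{and}\qquad\E[\Delta(S_x)]\ge H(x).
\]
\end{lemma}
\begin{proof}
For the first inequality, fix $w$, $X$ and $Z$. If there is no cut, then $w$ contributes $0$ to both sides. Otherwise, let $R$ attain $L_w(\mathbf 1_S)$, and put
\[
g(t)=1-\prod_{e\in S\cap\partial R}(1-tp_e).
\]
The node $w$ becomes active only if a link of $S\cap\partial R$ is live, so it contributes at most $g(1)$ to $\Delta(S)$. Concavity of $t\mapsto1-\eu^{-tq}$ and $p_e\le p$ give $1-\eu^{-p_eq_e}\ge1-\eu^{-p_eq}\ge\theta p_e$. Moreover, $g(0)=0$ and $g''\le0$ on $[0,1]$. Therefore
\[
1-\eu^{-L_w(\mathbf 1_S)}=1-\prod_{e\in S\cap\partial R}\eu^{-p_eq_e}\ge g(\theta)\ge\theta g(1).
\]

For the second inequality, fix $w$ and $X$. Each link is both in $S_x$ and live with probability $y_e=p_ex_e$, independently. Let $I$ be the indicator that a $(\{w\},Z)$-cut exists. Without new links, $w$ is inactive with probability $\E_Z[I]$. By Lemma~\ref{lem:cut} and $1-t\le \eu^{-t}$, it is inactive under $S_x$ with probability at most $\E_Z[I\,\eu^{-L_w(x)}]$. The difference is at least $\E_Z[I(1-\eu^{-L_w(x)})]=\E_Z[1-\eu^{-L_w(x)}]$. Now average over $X$ and sum over $w$.
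\end{proof}

\begin{lemma}\label{lem:solve}
Let $Q\subseteq[0,1]^C$ be a nonempty polytope given by rational linear constraints. We can compute a point $x\in Q$ that satisfies $H(x)\ge\max_QH-\eta$ with probability $1-\delta$. The time is polynomial in the size of the instance and of $Q$, in $1/\eta$, and in $\log(1/\delta)$.
\end{lemma}
\begin{proof}
For each outcome $(X,Z)$, the function $\sum_w(1-\eu^{-L_w(x)})$ takes values in $[0,n]$ and is $nN$-Lipschitz in the maximum norm. Let $\hat H$ be its average over independently sampled outcomes. Take a grid in $[0,1]^C$ with spacing at most $\eta/(16nN)$ and $(\lceil16nN/\eta\rceil+1)^N$ points. By Hoeffding's inequality and a union bound, polynomially many samples give $|\hat H-H|\le\eta/8$ on the grid with probability $1-\delta$. In that case $|\hat H-H|\le\eta/4$ everywhere.

In $\hat H$, replace $1-\eu^{-t}$ on $[0,N]$ by a nondecreasing, concave, piecewise linear function with rational coefficients, polynomially many pieces, and error at most $\eta/(4n)$. The resulting function is within $\eta/2$ of $H$, so it suffices to maximize it over $Q$.

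When a cut exists, the max-flow min-cut theorem shows that $L_w(x)$ is the maximum flow from $Z$ to $w$, with unbounded capacities on $X$ and capacity $p_eq_ex_e$ on each link $e$. These capacities are linear in $x$. Introducing one flow for each sample and each such $w$ turns the maximization into a linear program of polynomial size.
\end{proof}

It remains to meet the budget. As is usual for knapsack constraints~\cite{KST}, we guess a few elements and shrink the fractional solution before rounding. The loss from discarding infeasible outcomes will be controlled by Lemma~\ref{lem:subadd}. Set
\[
\eta=\epsilon/6,\qquad M=\bigl\lceil6\eta^{-2}\ln(3/(q\eta))\bigr\rceil .
\]
For a feasible set $B$ of $M$ links, let $b=\min_{e\in B}c_e$. Let $Q_B$ be the set of all $x\in[0,1]^C$ such that
\[
\sum_{e\in C}c_ex_e\le k,\qquad x_e=1\ \text{ for }e\in B,\qquad x_e=0\ \text{ for }e\notin B\text{ with }c_e>b .
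\]
The procedure is given in Algorithm~\ref{alg:main}.

\begin{algorithm2e}[ht]
\caption{Cut relaxation with enumeration for \CIMA.}\label{alg:main}
\KwIn{A $(p,q)$-instance and $\epsilon,\delta\in(0,1/2]$}
\KwOut{A set $S\subseteq C$ with $c(S)\le k$}
\lIf{$q\le\epsilon$}{\Return $\emptyset$}
$\mathcal L:=\{S\subseteq C:\ |S|<M,\ c(S)\le k\}$\;
\ForEach{$B\subseteq C$ with $|B|=M$ and $c(B)\le k$}{
 Compute $x\in Q_B$ by Lemma~\ref{lem:solve}, with error $\eta$ and failure probability $\delta/3$\;
 Draw $\lceil(n/\eta)\ln(3/\delta)\rceil$ independent copies of $S_{(1-\eta)x}$, and add the feasible ones to $\mathcal L$\;
}
Estimate $\sigma(S)$ within $\eta$ for all $S\in\mathcal L$, with total failure probability $\delta/3$\;
\Return the set with the largest estimate\;
\end{algorithm2e}

\begin{lemma}\label{lem:budget}
Let $x\in Q_B$ and $S=S_{(1-\eta)x}$. Let $S'=S$ if $S$ is feasible, and $S'=\emptyset$ otherwise. Then
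$\E[\Delta(S')]\ge(1-\eta)H(x)-\eta\Delta(S^*)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:relax} and concavity give $\E[\Delta(S)]\ge H((1-\eta)x)\ge(1-\eta)H(x)$. We show that infeasible outcomes contribute at most $\eta\Delta(S^*)$ to this expectation. If $b=0$, then $c(S)\le c(B)\le k$ always, so we assume $b>0$.

We first bound the probability of exceeding the budget. Let $\tilde c_e=\min\{c_e,b\}$ and $\tilde k=k-c(B)+b|B|$, so that $\tilde k\ge Mb$. All links of $S$ that cost more than $b$ lie in $B$. Hence
\[
c(S)-\tilde c(S)\le c(B)-b|B|=k-\tilde k ,
\]
and $c(S)>k$ implies $\tilde c(S)>\tilde k$. Now $\tilde c(S)$ is a sum of independent variables in $[0,b]$, with mean at most $(1-\eta)\tilde k$ and variance at most $b\tilde k$. By Bernstein's inequality,
\begin{equation}\label{eq:over}
\Prob[c(S)>k]\le\exp\Bigl(-\frac{\eta^2\tilde k^2}{2b\tilde k+2b\eta\tilde k/3}\Bigr)\le \eu^{-\eta^2M/3}\le\Bigl(\frac{q\eta}3\Bigr)^2 .
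\end{equation}

We next bound the gain of an infeasible $S$. Partition it into singletons, and keep merging two parts as long as their union is feasible. We end with $r\ge2$ feasible parts, any two of which together cost more than $k$. Averaging over pairs gives $r<2c(S)/k$. Each part has gain at most $\Delta(S^*)$, so Lemma~\ref{lem:subadd} yields
\[
\Delta(S)\le\frac{2c(S)}{qk}\,\Delta(S^*).
\]

Finally, every link costs at most $k$, so $\E[c(S)^2]\le k^2+\sum_ec_e^2x_e\le2k^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:over},
\[
\E\bigl[\Delta(S)\,\mathbf 1_{c(S)>k}\bigr]\le\frac{2\Delta(S^*)}{qk}\cdot\sqrt2\,k\cdot\frac{q\eta}3\le\eta\Delta(S^*).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
On every $(p,q)$-instance of \CIMA, Algorithm~\ref{alg:main} returns a feasible set $S$ such that, with probability at least $1-\delta$,
\[
\sigma(S)\ge\Bigl(\frac{1-\eu^{-pq}}p-\epsilon\Bigr)\sigma(S^*)
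\quad\text{and}\quad
\Delta(S)\ge\Bigl(\frac{1-\eu^{-pq}}p-\epsilon\Bigr)\Delta(S^*)-\epsilon .
\]
Its running time is $N^{O(\epsilon^{-2}\log(1/\epsilon))}$ times a polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
If $q\le\epsilon$, then $\theta\le\epsilon$ and both bounds are trivial. Otherwise $M=O(\epsilon^{-2}\log(1/\epsilon))$, which with Lemma~\ref{lem:solve} gives the running time. We show that, with probability at least $1-2\delta/3$, the list $\mathcal L$ contains a set of gain at least $(\theta-2\eta)\Delta(S^*)-2\eta$.

If $|S^*|<M$, then $S^*\in\mathcal L$. Otherwise, consider the iteration in which $B$ consists of $M$ most expensive links of $S^*$. Then $\mathbf 1_{S^*}\in Q_B$. By Lemmas~\ref{lem:relax} and~\ref{lem:solve}, we have $H(x)\ge\theta\Delta(S^*)-\eta$ with probability at least $1-\delta/3$. For such an $x$, Lemma~\ref{lem:budget} gives
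\[
\mu:=\E[\Delta(S')]\ge(\theta-2\eta)\Delta(S^*)-\eta .
\]
A variable in $[0,n]$ with mean $\mu$ is at least $\mu-\eta$ with probability at least $\eta/n$. So, except with probability $\delta/3$, one of the draws has $\Delta(S')\ge\mu-\eta$. This $S'$ belongs to $\mathcal L$, since $\emptyset\in\mathcal L$.

The final selection loses at most $2\eta$, except with probability $\delta/3$. The output therefore satisfies
\[
\Delta(S)\ge(\theta-2\eta)\Delta(S^*)-4\eta ,
\]
which implies the second bound. Adding $\sigma(\emptyset)$ and using $\sigma(S^*)\ge1$, we get $\sigma(S)\ge(\theta-6\eta)\sigma(S^*)$, which is the first.
\end{proof}

If $k\ge M$, no enumeration is needed. We start from $\mathcal L=\{\emptyset\}$ and run one iteration with $B=\emptyset$ and $b=1$. The proofs apply with $\tilde k=k\ge Mb$, and the running time is polynomial in $1/\epsilon$ as well.

Theorem~\ref{th:main} also covers uncertain seeds that start active independently, each with probability at least $q$. Add a new node as the only seed, and join it to each uncertain seed by an edge with the corresponding probability. Gains are unchanged, and the original objective is $\sigma-1\ge q$. The bound on $\Delta$, applied with $\epsilon q/2$ in place of $\epsilon$, gives the factor $\theta(p,q)-\epsilon$. This is optimal, because the instances of Theorem~\ref{th:hard} have this form, with the nodes $t_{u\ell}$ as the uncertain seeds.

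\section{Conclusion and future research}

For links of probability at most $p$ that leave nodes of exposure at least $q$, the approximation threshold of both \IMA{} and \CIMA{} is $(1-\eu^{-pq})/p$. The factor $1-1/\eu$ of~\cite{DSV} is the case $p=q=1$.

Two questions remain open. The first is whether the optimal factor can be reached in time polynomial in $1/\epsilon$ for every budget. A version of Lemma~\ref{lem:cut} for negatively dependent links would be a natural step. The second concerns tails that are likely to be active but lie far from the seeds. Their activations can be strongly correlated, whereas Lemma~\ref{lem:cut} relies on the independence of direct exposures.

\end{document}
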